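# Learning-Augmented Moment Estimation from One Order Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2020) showed that, for $p>2$, a heavy hitter oracle allows the $p$-th frequency moment of a stream to be estimated within a factor $1\pm2\epsilon$ using $O(\epsilon^{-4}n^{1/2-1/p}\log n\log M)$ bits. Their proof adds a layer of subsampling to the Precision Sampling algorithm, which it uses as a black box. We give a short direct proof. The algorithm keeps one COUNT-SKETCH and reports one order statistic, and the analysis needs only pairwise independence. The oracle serves to discard coordinates that cannot affect this statistic, so there is no subsampling error to analyze. The same argument gives the theorem of Jiang et al. for noisy oracles and, when nothing is discarded, the Precision Sampling bound itself.

## 1 INTRODUCTION

Frequency moments are among the most studied statistics of a data stream. A vector $x\in\mathbb Z^n$ starts at zero and receives updates $(i,w)$, each of which adds a positive or negative integer $w$ to $x_i$. No coordinate ever exceeds $M$ in absolute value. After one pass, an algorithm with little memory must approximate $F_p=\|x\|_p^p=\sum_i|x_i|^p$.

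For $p>2$ this takes roughly $n^{1-2/p}$ bits (Bar-Yossef et al., 2004; Indyk & Woodruff, 2005). Hsu et al. (2019) proposed giving streaming algorithms a learned oracle that predicts the large coordinates. Jiang et al. (2020, Theorem 7) proved that such an oracle lowers the space to roughly $n^{1/2-1/p}$. This quadratic saving is the result we take as their main theorem. Their algorithms for other problems and their lower bound are not treated here.

Their proof, whose algorithm is also used by Nagawanshi et al. (2026), has two layers. The outer layer separates heavy coordinates from light ones, subsamples the light ones, bounds the size and variance of the samples, and runs several $F_p$ estimators. Most of the work lies in the inner layer, the estimator of Andoni et al. (2011). That estimator fixes a scale with an auxiliary $\ell_2$ sketch and then applies the Precision Sampling Lemma. The proof of the lemma builds a randomized reconstruction procedure, bounds it between two other estimators, and derandomizes it by conditional expectation.

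There are alternatives to the inner layer. The simplest we know is the max-stability sketch of Andoni (2017). It is stated for constant-factor approximation, and the identity behind it concerns fully independent exponential variables. Woodruff et al. (2026) obtain a $(1\pm\epsilon)$-approximation from max-stability, with a better dependence on $\epsilon$ than Precision Sampling, by coupling sketches at several accuracies and telescoping their biases. Substituting either for the inner layer leaves the outer layer in place. This suggests the following question.

*Can the full bound, including its dependence on $\epsilon$ and its logarithmic factors, be proved by one elementary argument?*

**Our Results** We give such an argument. It proves Theorems 7 and 8 of Jiang et al. (2020), which are Theorems 5 and 6 below, with random bits and rounding accounted for. Table 1 compares the proofs. We do not claim a better space bound.

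| Ingredient | Jiang et al. (2020) with Andoni et al. (2011) | This work |
|---|---|---|
| Data structure | Several $F_p$ sketches, each with an auxiliary $\ell_2$ sketch | One COUNT-SKETCH |
| Estimator | Precision Sampling reconstruction | One order statistic |
| Sketching error | Mixed additive and multiplicative error, carried through the reconstruction | Order statistics are 1-Lipschitz |
| Dropping light items | Variance bound, sample size bound, repetition | The statistic is unchanged |
| Noisy oracle | A second variance bound | Union bound and Markov's inequality |

Table 1: The ingredients of the two proofs.

*The estimator:* Give each coordinate a uniform offset $u_i\in(0,1]$ and consider the quotients
$$\frac{|x_i|^p}{u_i},\quad \frac{|x_i|^p}{1+u_i},\quad \frac{|x_i|^p}{2+u_i},\quad\dots$$
The number of these that reach a threshold $t$ is $|x_i|^p/t$, randomly rounded to an integer. Over all coordinates, about $F_p/t$ quotients reach $t$, so the $k$-th largest is about $F_p/k$. Only the first quotient of each coordinate has to be sketched, since the others are known fractions of it.

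*The oracle:* A light coordinate has $|x_i|^p<F_p/\sqrt n$. If its offset exceeds $2k/\sqrt n$, all its quotients are below $F_p/(2k)$, and ignoring it does not move the $k$-th largest.

*Sources of the ideas:* The first quotient is the priority of Duffield et al. (2007). Applying COUNT-SKETCH to a randomly scaled vector is due to Andoni et al. (2011); see also Jowhari et al. (2011). Cohen et al. (2020) read order statistics from such a sketch in order to sample when $p\le2$. Controlling an order statistic by second moments at two thresholds is the argument of Bar-Yossef et al. (2002); see also Thorup (2013). Quotients with random offsets, and their relation to randomized rounding, appear in work on apportionment (Cembrano et al., 2024). The rate at which we keep light items is that of Jiang et al. (2020). Our contribution is to decode the sketch with the whole table of quotients, and to observe that the oracle step is then lossless.

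## 2 PRELIMINARIES

**Notation** Write $[n]=\{1,\dots,n\}$ and $F=\|x\|_p^p$, where $x$ is the final vector. As in the theorem being proved, $p>2$ is fixed and implied constants may depend on it. We take $n,M\ge2$ and $0<\epsilon\le1/4$; a larger $\epsilon<1$ may be replaced by $1/4$. Our algorithms return $0$ when $x=0$, so we assume $F>0$.

**Space Complexity** We count the bits of the data structure, including its random seeds. Jiang et al. use the convention $M=\mathrm{poly}(n)$, with $\log M$ as the word size. Our words have $O(\log(nM))$ bits, which is $O(\log M)$ once $M\ge n^{1/(4p)}$. For completeness, Section B covers smaller $M$, where no oracle is needed.

**Heavy Hitter Oracle** An index $i$ is *heavy* if $|x_i|^p\ge F/\sqrt n$ and *light* otherwise. At most $\sqrt n$ indices are heavy. The oracle can be asked at any time whether $i$ is heavy. A *noisy* oracle gives each index one fixed answer, which is wrong with probability at most a known $\delta$. Its errors are independent of the algorithm's coins but may depend on each other.

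## 3 $F_p$ ESTIMATION, $p>2$

The only data structure we need is the following classical one. Section A proves it along with the other statements of this section.

**Lemma 1** (COUNT-SKETCH, Charikar et al. (2002))**.** *Let $B$ be a power of two. There is a linear sketch of $y\in\mathbb R^n$ with $O(B\log n)$ counters, each a signed sum of distinct coordinates of $y$, and $O(\log n\log(nB))$ random bits. It yields a vector $\hat y$ such that $\|\hat y-y\|_\infty\le2\|y\|_2/\sqrt B$ with probability at least $0.9$.*

We next define the statistic. Let $k=\lceil30/\epsilon^2\rceil$ and let $P\in[n,2n]$ be prime. Draw $\alpha,\beta\in\mathbb Z_P$ independently and uniformly, and put
$$u_i=\frac{1+((\alpha i+\beta)\bmod P)}{P},\qquad z_i=\frac{x_i}{u_i^{1/p}}.$$
The $u_i$ are pairwise independent and uniform on $\{1/P,2/P,\dots,1\}$. For $v\in\mathbb R^n$, let $T(v)$ be the $k$-th largest entry, counted with multiplicity, of the table
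$$|v_i|\left(\frac{u_i}{j+u_i}\right)^{1/p},\qquad i\in[n],\quad j=0,1,2,\dots$$
Each row is nonincreasing in $j$, so the entries with $j<k$ suffice to compute $T(v)$. Replacing $v$ by $v'$ moves every entry by at most $\|v-v'\|_\infty$, and therefore
$$|T(v)-T(v')|\le\|v-v'\|_\infty. \tag{1}$$
Note that $T(z)^p$ is the $k$-th largest of the quotients $|x_i|^p/(j+u_i)$.

**Lemma 2.** *With probability at least $0.9$,* $\ \dfrac{F}{1+\epsilon}\le k\,T(z)^p\le\dfrac{F}{1-\epsilon}$.

We express the advice as *rates* $q_i\in(0,1]$. The algorithm can look them up, and they do not depend on its coins. Call the rates *valid with budget $Q$* if
$$q_i\ge\min\left\{1,\frac{2k|x_i|^p}{F}\right\}\ \text{ for all } i,\qquad\text{and}\qquad\sum_{i:\,x_i\ne0}q_i\le Q.$$
Coordinate $i$ is *kept* if $u_i\le q_i$. Let $z'$ agree with $z$ on the kept coordinates and vanish elsewhere. Passing to $z'$ preserves the statistic and controls the Euclidean norm.

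**Lemma 3.** *Suppose the rates are valid with budget $Q$. Then $T(z')=T(z)$ whenever the conclusion of Lemma 2 holds. Moreover, $\mathbb E\|z'\|_2^2\le\frac{p}{p-2}\,Q^{1-2/p}\|x\|_p^2$.*

It remains to sketch $z'$. Let $\gamma=\epsilon/(8p(2k)^{1/p})$, and let $B$ be the least power of two that is at least $\frac{40p}{p-2}Q^{1-2/p}\gamma^{-2}$. The algorithm is as follows.

1. For a kept coordinate $i$, let $c_i$ be $u_i^{-1/p}$ rounded down to a multiple of $\gamma$. For any other coordinate, let $c_i=0$. These values are recomputed when needed.
2. Maintain the sketch of Lemma 1 for the vector $y_i=c_ix_i$, by turning each update $(i,w)$ into $(i,c_iw)$. The coins of the sketch are independent of $\alpha,\beta$.
3. Output $k\,T(\hat y)^p$.

**Theorem 4.** *Given rates and a number $Q\ge1$, there is a one-pass algorithm that uses $O(\epsilon^{-2-4/p}Q^{1-2/p}\log n\log(nM))$ bits. If the rates are valid with budget $Q$, its output lies in $[(1-2\epsilon)F,(1+2\epsilon)F]$ with probability at least $0.7$.*

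Without an oracle, the choice $q_i=1$ and $Q=n$ recovers the bound of Andoni et al. (2011) for fixed $p$. With the oracle, light coordinates need only the rate $2k/\sqrt n$, and the budget falls to $O(\sqrt n/\epsilon^2)$. This gives the main theorem.

**Theorem 5.** *Given a heavy hitter oracle, a one-pass algorithm using $O(\epsilon^{-4}n^{1/2-1/p}\log n\log M)$ bits outputs a $(1\pm2\epsilon)$-approximation to $\|x\|_p^p$ with probability at least $3/5$.*

To tolerate errors in the oracle, we only raise the rate of the coordinates reported light.

**Theorem 6.** *Given a noisy oracle with error probability $\delta$, the same guarantee holds with $O(\epsilon^{-4}(\sqrt n+n\delta)^{1-2/p}\log n\log M)$ bits. This is the bound of Theorem 5 when $\delta=O(1/\sqrt n)$, and it is $O(\epsilon^{-4}(n\delta)^{1-2/p}\log n\log M)$ when $\delta\ge1/\sqrt n$.*

## REFERENCES

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

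A. Andoni. High frequency moments via max-stability. *ICASSP*, 2017.

A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, and L. Trevisan. Counting distinct elements in a data stream. *RANDOM*, 2002.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

J. Cembrano, J. Correa, U. Schmidt-Kraepelin, A. Tsigonias-Dimitriadis, and V. Verdugo. New combinatorial insights for monotone apportionment. arXiv:2410.23869, 2024.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

E. Cohen, R. Pagh, and D. P. Woodruff. WOR and $p$'s: Sketches for $\ell_p$-sampling without replacement. arXiv:2007.06744, 2020.

N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *JACM*, 2007.

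C.-Y. Hsu, P. Indyk, D. Katabi, and A. Vakilian. Learning-based frequency estimation algorithms. *ICLR*, 2019.

P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

T. Jiang, Y. Li, H. Lin, Y. Ruan, and D. P. Woodruff. Learning-augmented data stream algorithms. *ICLR*, 2020.

H. Jowhari, M. Sağlam, and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.

S. Nagawanshi, S. Panthangi, C. Wang, D. P. Woodruff, and S. Zhou. Learning-augmented moment estimation on time-decay models. arXiv:2603.02488, 2026.

M. Thorup. Bottom-$k$ and priority sampling, set similarity and subset sums with minimal independence. *STOC*, 2013.

D. P. Woodruff, S. Xie, and S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.

## A OMITTED PROOFS IN SECTION 3

*Proof of Lemma 1.* Choose $h:[n]\to[B]$ and $\sigma:[n]\to\{\pm1\}$ independently, each with pairwise independent uniform values. This takes $O(\log(nB))$ bits. Keep the counters $C_b=\sum_{\ell:\,h(\ell)=b}\sigma(\ell)y_\ell$ and estimate $y_i$ by $\sigma(i)C_{h(i)}$. The cross terms of the squared error have mean zero, so the mean squared error is $\sum_{\ell\ne i}y_\ell^2/B$. By Markov's inequality, the error exceeds $2\|y\|_2/\sqrt B$ in absolute value with probability at most $1/4$.

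Let $\hat y_i$ be the median of $r$ independent repetitions, where $r$ is the least odd integer above $8\ln(10n)$. By Hoeffding's inequality, the median fails with probability at most $e^{-r/8}\le1/(10n)$. A union bound over $i$ finishes the proof. $\square$

*Proof of Lemma 2.* For $\lambda>0$, let $N(\lambda)$ be the number of quotients that are at least $F/\lambda$. Put $a_i=\lambda|x_i|^p/F$, so that $\sum_ia_i=\lambda$. The pair $(i,j)$ is counted exactly when $j+u_i\le a_i$. Hence
$$N(\lambda)=\sum_i\Big(\lfloor a_i\rfloor+\mathbf 1\big[u_i\le a_i-\lfloor a_i\rfloor\big]\Big).$$
The summands are pairwise independent. The $i$-th has mean within $1/P$ of $a_i$ and variance at most $a_i$. Thus
$$\mathbb E\,(N(\lambda)-\lambda)^2\le\lambda+(n/P)^2\le\lambda+1.$$
Apply Markov's inequality at the two values $\lambda_\pm=(1\pm\epsilon)k$. Except with probability
$$\frac{(\lambda_-+1)+(\lambda_++1)}{(\epsilon k)^2}\le\frac{3}{\epsilon^2k}\le0.1,$$
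both satisfy $|N(\lambda_\pm)-\lambda_\pm|<\epsilon k$, and so $N(\lambda_-)<k<N(\lambda_+)$. The $k$-th largest quotient $T(z)^p$ then lies between $F/\lambda_+$ and $F/\lambda_-$. $\square$

*Proof of Lemma 3.* If $i$ is not kept, then $q_i<u_i\le1$, so validity gives $u_i>2k|x_i|^p/F$. Under the conclusion of Lemma 2,
$$|z_i|^p<\frac F{2k}<T(z)^p.$$
Every entry in row $i$ of the table is therefore below $T(z)$. Setting such rows to zero leaves the $k$-th largest entry unchanged.

For the second claim, $t^{-2/p}$ is decreasing, so
$$\mathbb E\big[u_i^{-2/p}\,\mathbf 1[u_i\le q_i]\big]=\frac1P\sum_{1\le\ell\le Pq_i}(\ell/P)^{-2/p}\le\int_0^{q_i}t^{-2/p}\,dt=\frac p{p-2}\,q_i^{1-2/p}.$$
Multiply by $x_i^2$ and sum over the support of $x$. Hölder's inequality with exponents $p/2$ and $p/(p-2)$ gives $\sum_ix_i^2q_i^{1-2/p}\le\|x\|_p^2\,Q^{1-2/p}$. $\square$

*Proof of Theorem 4.* With probability at least $0.7$, the conclusion of Lemma 2 holds, the conclusion of Lemma 1 holds for $y$, and
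$$\|z'\|_2^2\le\tfrac{10p}{p-2}\,Q^{1-2/p}\|x\|_p^2.$$
Here Lemma 1 is applied conditionally on $\alpha,\beta$, and the last event has probability at least $0.9$ by Lemma 3 and Markov's inequality. Assume all three events hold.

Rounding down gives $\|y-z'\|_\infty\le\gamma\|x\|_p$ and $\|y\|_2\le\|z'\|_2$. The choice of $B$ then gives $\|\hat y-y\|_\infty\le\gamma\|x\|_p$. Since $T(z')=T(z)$, inequality (1) yields
$$|T(\hat y)-T(z)|\le2\gamma\|x\|_p=\frac{\epsilon}{4p}\left(\frac F{2k}\right)^{1/p}\le\frac\epsilon{4p}\,T(z).$$
Both numbers $(1\pm\frac{\epsilon}{4p})^p$ lie within $\epsilon/2$ of $1$. By Lemma 2 and $\epsilon\le1/4$,
$$1-2\epsilon\le\frac{1-\epsilon/2}{1+\epsilon}\le\frac{k\,T(\hat y)^p}{F}\le\frac{1+\epsilon/2}{1-\epsilon}\le1+2\epsilon.$$

We now count the space. If $\epsilon<1/n$, storing $x$ exactly already meets the bound, so suppose $\epsilon\ge1/n$. At all times, each counter is $\gamma$ times an integer of magnitude at most $nMP^{1/p}/\gamma$, and this integer takes $O(\log(nM))$ bits. There are $O(B\log n)$ counters, with $B=O(\epsilon^{-2-4/p}Q^{1-2/p})$, and their size dominates that of the seeds. To report, scan the table entries with $j<k$, computing each $\hat y_i$ from the sketch and retaining the positions of the $k=O(B)$ largest entries seen. $\square$

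In the next two proofs we take $M\ge n^{1/(4p)}$, so that $\log(nM)=O(\log M)$. Section B treats the remaining case.

*Proof of Theorem 5.* Let $q_i=1$ for heavy $i$ and $q_i=\min\{1,2k/\sqrt n\}$ for light $i$. These rates are valid with budget $Q=(1+2k)\sqrt n$. Apply Theorem 4 and note that
$$\epsilon^{-2-4/p}\big(\epsilon^{-2}\sqrt n\big)^{1-2/p}=\epsilon^{-4}n^{1/2-1/p}.\qquad\square$$

*Proof of Theorem 6.* Put $\theta=n^{-1/2}+20\delta$. Let $q_i=1$ if $i$ is reported heavy, and $q_i=\min\{1,2k\theta\}$ otherwise.

At most $1/\theta$ indices satisfy $|x_i|^p\ge\theta F$, and all of them are heavy. The oracle misses one of them with probability at most $\delta/\theta\le1/20$. The expected number of indices reported heavy is at most $\sqrt n+n\delta\le n\theta$, so this number exceeds $20n\theta$ with probability at most $1/20$.

Outside these two events, the rates are valid with budget $Q=(20+2k)n\theta=O(\epsilon^{-2}(\sqrt n+n\delta))$. Theorem 4, applied conditionally on the oracle's answers, gives the stated space and success probability at least $0.9\cdot0.7>3/5$. $\square$

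## B SMALL FREQUENCIES

When $M<n^{1/(4p)}$, Theorems 5 and 6 hold without consulting the oracle. We use the second moment sketch of Alon et al. (1999). It takes $O(\log(nM))$ bits and, with probability at least $0.9$, returns $R\in[\|x\|_2^2/2,\|x\|_2^2]$.

In parallel and independently, for each power of two $G\in[1/2,nM^2]$, run Theorem 4 with $q_i=\min\{1,2kM^p/G\}$ and $Q=8kM^p$. Report the output of the run with $R/2<G\le R$, or $0$ if there is no such run.

Suppose $R$ is correct. Because $x$ is integral, we have $G\le\|x\|_2^2\le F$, and $x$ has at most $\|x\|_2^2<4G$ nonzero coordinates. The chosen rates are therefore valid with budget $Q$, so the output is correct with probability at least $0.9\cdot0.7>3/5$.

The $O(\log n)$ runs use $O(\epsilon^{-4}M^{p-2}\log^3n)$ bits in total. Since $M^{p-2}\le n^{(1/2-1/p)/2}$, this is within the bounds of both theorems.
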